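# Accelerating a primal-dual algorithm for nonsmooth composite minimization by step sizes alone

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The forward Euler discretization of the primal-dual flow of the proximal augmented Lagrangian minimizes $f(x)+g(Tx)$, where $f$ is smooth and strongly convex, $g$ is convex, and $T$ has full row rank. We ask how much faster this algorithm becomes when its single step size follows a predetermined positive schedule, and how the answer depends on the augmented Lagrangian parameter $\mu$. Let $\kappa\ge2$ and $\kappa_T$ be the condition numbers of $f$ and $TT^T$, and let $\theta=\log 2/\log(1+\sqrt2)\approx0.786$. After a normalization of $T$ and for a suitable $\mu$, an explicit periodic schedule halves the error in $\max(\kappa,\kappa_T)^{\theta}\min(\kappa,\kappa_T)^{1-\theta}$ iterations, up to a polylogarithmic factor. For this normalization, and for $\mu$ between the strong convexity and smoothness constants of $f$, no schedule admits a uniform exponential estimate with a smaller exponent in place of $\theta$, and constant steps require order $\kappa+\kappa_T$ iterations. The convergence proof treats the algorithm as gradient descent in an indefinite inner product.**

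## I. Introduction

Many problems in estimation and control call for minimizing $f(x)+g(Tx)$, where $f$ is smooth and the convex function $g$ encodes constraints or structure. The proximal operator of $g$ is often available while that of $g\circ T$ is not. The proximal augmented Lagrangian [1] converts such a problem into a differentiable saddle point problem.

Ding, Hu, Dhingra, and Jovanović [2] studied simultaneous gradient descent-ascent on this function. For an $m_f$-strongly convex and $L_f$-smooth $f$, and for $\mu\ge L_f-m_f$, they found a range of constant step sizes that yield exponential convergence. Related constant-step analyses appear in [3]–[5]. For affine constraints, a primal-dual splitting without momentum has complexity of order $\kappa+\kappa_T$ [6], and methods with momentum reach $\sqrt{\kappa\kappa_T}$ [7].

For gradient descent, the silver step size schedule lowers the complexity from $\kappa$ to $\kappa^\theta$ [8], [9]; see also [10], [11]. This exponent was recently shown to be optimal [12]–[16]. The schedule also accelerates the proximal gradient method [17], which here would require the proximal operator of $g\circ T$. For descent-ascent, schedules with negative and unequal primal and dual steps have been used to obtain convergence [18]. We know of no published bound that is sublinear in $\kappa$ for the algorithm of [2].

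In that algorithm, a long primal step is also a long dual step, and it excites oscillations whose damping depends on $\mu$. This raises the question of how much acceleration each value of $\mu$ permits. With $\chi:=L_f/\mu+\|T\|^2/\mu^2$, our answer has three parts.

1) For every $\mu\le L_f$, we construct a periodic schedule whose complexity depends on $\chi$ through $\chi^\theta$, up to logarithms, instead of $\chi$.
2) Suppose that $\kappa\ge 2$, that $m_f\le\mu\le L_f$, and that $T$ is scaled so that the lower bound on the spectrum of $TT^T$ is $m_fL_f$. Then the best halving time that a uniform exponential estimate can guarantee, over all predetermined positive schedules, is of order $(\mu/m_f)\chi^{\theta+o(1)}$.
3) In the same setting, $\mu=m_f\min(\kappa,\kappa_T)$ gives the optimal exponents. In contrast, $\mu=L_f-m_f$ forces order $\kappa$ iterations or more for every schedule.

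Section II describes the problem class and the performance measure. Section III contains the schedule and the two bounds. Section IV optimizes over $\mu$.

## II. Problem formulation and background

We study
$$\underset{x}{\text{minimize}}\quad f(x)+g(Tx).\tag{1}$$

*Assumption 1:* The function $f$ is $m_f$-strongly convex and $L_f$-smooth, $g$ is proper, closed, and convex, and $0\prec\lambda_{\min}I\preceq TT^T\preceq\lambda_{\max}I$.

Let $\kappa:=L_f/m_f$ and $\kappa_T:=\lambda_{\max}/\lambda_{\min}$. Replacing $(T,g)$ by $(tT,g(\cdot/t))$ does not change (1), so the normalization $\lambda_{\min}=m_fL_f$ can always be arranged.

### A. Primal-dual algorithm

Let $M_{\mu g}(v):=\min_z\{g(z)+\|z-v\|^2/(2\mu)\}$. These Moreau envelopes are exactly the convex $(1/\mu)$-smooth functions. The proximal augmented Lagrangian [1] is
$$\mathcal L_\mu(x;y)=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2 .$$
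Under Assumption 1 it has a unique saddle point $\bar w$. With $w^k=(x^k,y^k)$, the algorithm of [2] with a varying step size reads
$$x^{k+1}=x^k-\alpha_k\nabla_x\mathcal L_\mu(w^k),\qquad y^{k+1}=y^k+\alpha_k\nabla_y\mathcal L_\mu(w^k).\tag{2}$$

### B. Schedules and halving time

A *schedule* is a sequence $\alpha_k>0$ that depends only on $\mu$ and the four constants in Assumption 1. We seek uniform exponential estimates
$$\|w^k-\bar w\|\le C\,r^{k-j}\|w^j-\bar w\|,\qquad C\ge1,\quad 0<r<1,\tag{3}$$
valid for all $k\ge j\ge0$, all values of $w^j$, and all problems of any dimension that satisfy Assumption 1. The *halving time* guaranteed by (3) is
$$N:=\frac{\log(2C)}{\log(1/r)}.$$
Our bounds involve
$$\chi:=\frac{L_f}{\mu}+\frac{\lambda_{\max}}{\mu^2},\qquad \sigma:=\min\Big(\mu,\ m_f,\ \frac{\lambda_{\min}}{L_f}\Big).$$

## III. Proposed schedule and main results

Section III-A defines the schedule, and Sections III-B and III-C establish its rate. Sections III-D and III-E prove the lower bound.

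### A. Periodic step size schedule

Let $\mu\le L_f$, so that $\chi\ge1$. Let $J$ be the least positive integer with $J(1+\sqrt2)^J\ge\chi$, and set
$$\delta:=\frac1{2J},\qquad \rho:=1+\sqrt{2-\delta},\qquad \eta:=\rho-2,\qquad H_j:=\frac{\rho^{\,j-J}}{100J}.$$
Define
$$\pi_0:=(H_0),\qquad \pi_{j+1}:=(\pi_j,\ \eta H_j,\ \pi_j).\tag{4}$$
The list $\pi_j$ has $2^{j+1}-1$ entries, whose sum is $H_j$. The proposed schedule repeats $\pi_J/\mu$ periodically.

The recursion (4) is modeled on the silver schedule [9], with slightly shorter long steps. The slack created by $\delta>0$ will control the sum of the squared primal steps. Since $\rho\ge(1+\sqrt2)(1-\delta/4)$, the choice of $J$ gives
$$H_0\le\frac1{2\chi},\qquad 2^J\le\Big(\frac{5\chi}{J}\Big)^\theta,\qquad J\le2\log(2\chi).\tag{5}$$

### B. A dissipation inequality over many steps

In this subsection and in the proof of Theorem 2, we normalize $\mu=1$. This is done by dividing $\mathcal L_\mu$, $f$, and $T$ by $\mu$ and multiplying the steps by $\mu$. The iterates and $\chi$ are unchanged, $\sigma$ is divided by $\mu$, and now $L_f\ge1$. After translating $\bar w$ to the origin and subtracting a constant, the Lagrangian becomes
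$$\mathcal L(w)=f(x)+M(Tx+y)-\tfrac12\|y\|^2 .$$
Here $M$ is convex and $1$-smooth, and $f$, $M$, and their gradients vanish at zero.

Write $\mathcal L_i:=\mathcal L(w^i)$ and
$$u_i:=\nabla M(Tx^i+y^i),\quad p_i:=\nabla f(x^i)+T^Tu_i,\quad d_i:=u_i-y^i,\quad G_i:=(p_i,-d_i).$$
Then $w^{i+1}=w^i-\alpha_iG_i$. The vector $G_i$ is the gradient of $\mathcal L$ with respect to the indefinite product
$$[w,w']:=\langle x,x'\rangle-\langle y,y'\rangle,\qquad [w]:=[w,w],$$
which is familiar from the theory of saddle point matrices [19].

Let $Q_{ki}:=\mathcal L_k-\mathcal L_i-[G_i,w^k-w^i]$. Smoothness and convexity of $f$ and $M$ yield
$$Q_{ki}\ge\tfrac1{2L_f}\|\nabla f(x^k)-\nabla f(x^i)\|^2+\tfrac12\|u_k-u_i\|^2-\tfrac12\|y^k-y^i\|^2 .$$
Hence, by the Cauchy–Schwarz inequality,
$$Q_{ki}\ge\max\Big(\tfrac1{2\chi}\|p_k-p_i\|^2,\ \tfrac14\|d_k-d_i\|^2\Big)-\|y^k-y^i\|^2.\tag{6}$$

*Lemma 1:* Let the steps $\pi_j$, $j\le J$, lead from an arbitrary $w^0$ to $w^n$. Put $H:=H_j$ and, with sums over $0\le i<n$,
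$$S:=\sum\alpha_i^2\|p_i\|^2,\qquad W:=\sum\alpha_i\|d_i\|^2,\qquad \Gamma:=\mathcal L_0-\mathcal L_n+4W.$$
Then
$$10S\le\Gamma,\qquad H\mathcal L_n\le\sum\alpha_i\mathcal L_i+H(W+\Gamma).$$

*Proof:* With a run from $w^{i_0}$ to $w^n$ whose steps sum to $H$, associate
$$A:=\sum\alpha_i(\mathcal L_i-\mathcal L_n)-\tfrac12\sum\alpha_i^2[G_i]-\tfrac12H^2[G_n].$$
This is an indefinite analogue of the quantity used to compose schedules in [10], [11]. Let $P:=\sum\alpha_iG_i=w^{i_0}-w^n$. Expanding $[P]$ shows that, for any iterate $w^k$,
$$X_k:=A+\sum_i\alpha_iQ_{ki}=H(\mathcal L_k-\mathcal L_n)-[P,w^k-w^{i_0}]-\tfrac12[P]-\tfrac12H^2[G_n].\tag{7}$$
Any two points of the run satisfy $\|y^k-y^i\|^2\le HW$.

For a run of $\pi_j$, define
$$\tilde A:=A+3(j+1)H^2W,\qquad R:=S-2H^2\|p_n\|^2-5HW.$$
We prove by induction on $j$ that
$$\tilde A\ge\tfrac{\delta}{10}\max(0,R).\tag{8}$$

*A single step.* For $j=0$, we have $A=HQ_{01}-\frac12H^2[G_0-G_1]$. By (5) and (6),
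$$\tilde A\ge\tfrac12H^2\|p_0-p_1\|^2\ge\tfrac14H^2\max\big(0,\ \|p_0\|^2-2\|p_1\|^2\big),$$
which implies (8).

*Joining two runs.* A run of $\pi_{j+1}$ consists of a run of $\pi_j$ ending at $w^l$, the step $\alpha_l=\eta H$, and a run of $\pi_j$ ending at $w^n$. In this part, $H=H_j$. Single and double primes refer to the two shorter runs, and $P$ and $X_k$ refer to the second one. Let $v:=HG_l-P$. Then
$$\begin{aligned}A-A'-A''&=(1+\eta)H(\mathcal L_l-\mathcal L_n)+\tfrac{1-\eta^2}2H^2[G_l]-\tfrac{\rho^2-1}2H^2[G_n]\\&=\rho X_l+(\rho-\delta)X_n+HQ_{nl}+\tfrac\delta2[v].\end{aligned}\tag{9}$$
The second equality follows from (7) by comparing coefficients, using $w^l-w^{l+1}=\eta HG_l$ and $\delta=1-\eta\rho=1+2\rho-\rho^2$.

Let $E:=3(j+1)H^2$, and let subscripts $x$ and $y$ denote components. We have $\|v_y\|^2\le H\sum''\alpha_i\|d_l-d_i\|^2$. Together with (6) and $\tilde A''\ge0$, this gives
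$$\begin{aligned}X_l+EW''+\rho H^2W&\ge\|v_y\|^2/(4H),\\ Z:=X_n+EW''+\rho H^2W&\ge0,\\ HQ_{nl}+\rho H^2W&\ge0.\end{aligned}$$
Since $\rho/(4H)\ge\delta/2$, the first inequality absorbs the negative part of $[v]$ in (9). Using $1+\rho+(\rho-\delta)=\rho^2$, $\rho\le3$, and $W'+W''\le W$, we obtain
$$\tilde A\ge\tilde A'+\tilde A''+Z+\tfrac\delta2\|v_x\|^2.\tag{10}$$

By (7), $X_n=\frac12[P]-\frac12H^2[G_n]$. Since $X_n\le Z$ and $\|P_y\|^2\le HW$,
$$\|P_x\|^2\le2Z+H^2\|p_n\|^2+HW.$$
Therefore,
$$\begin{aligned}R-R'-R''&\le(2+\eta^2)H^2\|p_l\|^2-2(\rho^2-1)H^2\|p_n\|^2-5HW\\&\le5\|v_x\|^2+5\|P_x\|^2-6H^2\|p_n\|^2-5HW\\&\le5\|v_x\|^2+10Z.\end{aligned}$$
Combining this with (10) proves (8) for $\pi_{j+1}$.

*Conclusion.* Return to the run in the statement. Adding (7) for $k=0$ and $k=n$ gives
$$H(\mathcal L_0-\mathcal L_n)=2A+\sum\alpha_i(Q_{0i}+Q_{ni})+H^2\|p_n\|^2-H^2\|d_n\|^2 .$$
We apply (6), (8), $H\le1/(100J)$, and
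$$\tfrac32H^2\|d_n\|^2\le3H\sum\alpha_i\|d_n-d_i\|^2+3HW$$
to find
$$H(\mathcal L_0-\mathcal L_n)\ge\tfrac\delta5S+\tfrac12H^2\|d_n\|^2-\big(3+\delta+(6j+8)H\big)HW.$$
Thus $\Gamma\ge10S+\frac12H\|d_n\|^2$, which contains the first claim. Moreover, $\tilde A\ge0$ implies
$$H\mathcal L_n\le\sum\alpha_i\mathcal L_i+HW+\tfrac12H^2\|d_n\|^2,$$
and the second claim follows. ∎

### C. Accelerated exponential rate

*Theorem 2:* Let Assumption 1 hold and let $0<\mu\le L_f$. With the schedule of Section III-A, algorithm (2) satisfies (3) with
$$\frac1{\log(1/r)}\le c_0\,\frac\mu\sigma\,\chi^\theta\log^{1-\theta}(2\chi),\qquad \log(2C)\le c_0\log^2(2\chi),$$
where $c_0$ is an absolute constant. When $j$ and $k$ are multiples of the period, $C$ can be replaced by $\sqrt{3\chi}$.

*Proof:* Let $T^+:=T^T(TT^T)^{-1}$ and $K(w):=\langle x,T^+y\rangle$. We use the Lur'e-type function
$$V(w):=\|w\|^2+\tfrac15\mathcal L(w)+\tfrac\sigma2K(w),$$
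whose cross term is in the spirit of [3]. The normalization gives $\sigma^2\le\lambda_{\min}\min(1,m_f)$ and $-\frac12\|y\|^2\le\mathcal L(w)\le\chi\|w\|^2$. Hence
$$\tfrac12\|w\|^2\le V(w)\le\tfrac32\chi\|w\|^2.\tag{11}$$

*Decrease along a run.* Take a run as in Lemma 1, and set
$$D:=\sum\alpha_i\langle G_i,w^i\rangle,\qquad \Sigma:=\sum\alpha_i\|w^i\|^2 .$$
Since $\langle u_i,Tx^i+y^i\rangle\ge\|u_i\|^2$,
$$\langle G_i,w^i\rangle\ge\langle\nabla f(x^i),x^i\rangle+\|d_i\|^2.\tag{12}$$
Thus $W\le D$, and Lemma 1 gives $\sum\alpha_i^2\|G_i\|^2\le\Gamma/10+D/100$. Next,
$$\begin{aligned}K(w^{i+1})-K(w^i)={}&-\alpha_i\big(\|y^i\|^2+\langle d_i,y^i\rangle+\langle\nabla f(x^i),T^+y^i\rangle-\langle x^i,T^+d_i\rangle\big)\\&-\alpha_i^2\langle p_i,T^+d_i\rangle .\end{aligned}$$
We have $\|T^+\|^2\le1/\lambda_{\min}$ and $\langle\nabla f(x),x\rangle\ge\max(m_f\|x\|^2,\|\nabla f(x)\|^2/L_f)$. Young's inequality and (12) therefore give
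$$\sigma\big(K(w^{i+1})-K(w^i)\big)\le\alpha_i\big(\tfrac32\langle G_i,w^i\rangle-\tfrac\sigma2\|y^i\|^2\big)+\tfrac12\alpha_i^2\|G_i\|^2 .$$
Also, $\|w^n\|^2-\|w^0\|^2=-2D+\sum\alpha_i^2\|G_i\|^2$ and $\mathcal L_n-\mathcal L_0\le4D-\Gamma$. Adding these contributions and using $D\ge\sigma\sum\alpha_i\|x^i\|^2$ yields
$$V(w^0)-V(w^n)\ge\tfrac25D+\tfrac3{40}\Gamma+\tfrac\sigma4\sum\alpha_i\|y^i\|^2\ge\tfrac1{15}(D+\Gamma+\sigma\Sigma).\tag{13}$$

*Contraction.* By (12), $\|w^n\|^2\le\|w^i\|^2+\Gamma/10+D/100$ for every $i$ in the run. Convexity of $f$ and $M$ gives
$$\mathcal L_i\le\langle G_i,w^i\rangle+2\langle d_i,y^i\rangle+\tfrac12\|y^i\|^2\le2\langle G_i,w^i\rangle+\tfrac32\|w^i\|^2 .$$
These bounds and the second claim of Lemma 1 imply $HV(w^n)\le2(D+\Gamma+\Sigma)$. Since $\sigma\le1$, (13) gives
$$V(w^n)\le(1+\sigma H_j/30)^{-1}\,V(w^0).\tag{14}$$
Take $j=J$, $n=2^{J+1}-1$, and $r:=(1+\sigma H_J/30)^{-1/(2n)}$. Then $1/\log(1/r)=O(J2^J/\sigma)$. By (5) and (11), this proves the stated rate and the claim about whole periods.

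*Incomplete periods.* By (4), any string of consecutive steps within one period splits into $O(J)$ single steps and copies of lists $\pi_j$. A single step multiplies $\|w\|$ by $O(\chi)$. By (11) and (14), a copy of $\pi_j$ multiplies it by at most $\sqrt{3\chi}$. Thus $\log(2C)=O(J\log(2\chi))$. ∎

*Remark 1:* The schedule does not depend on $m_f$ or $\lambda_{\min}$. We have not optimized the numerical constants.

### D. Limits on the number of long steps

Let $\mathcal G(m,\Lambda)$ be the class of functions $\frac m2\|x\|^2+\psi(x)$, where $\psi$ is convex and $2\Lambda$-smooth and $\nabla\psi(0)=0$.

The next two lemmas concern gradient descent on this class and use the checkpoint method of [12]–[15]. Lemma 3 adapts the bent-trajectory construction of Ye and Liu [14] to a short time window with strong convexity. Lemma 4 and its proof follow [13], [14]. We prove both in the form that we need.

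*Lemma 3:* For every $c>1$ there are $\gamma\in(0,1/5)$ and $a>0$ with the following property. Let positive steps satisfy $m\sum\alpha_t\le\gamma$, and put $h_t:=\Lambda\alpha_t$. Mark some of the $h_t$, with values $b_1,\dots,b_k\ge a/3$ in order of occurrence. Let $s_i$ be the sum of the consecutive unmarked entries immediately before $b_i$. Then, for some function in $\mathcal G(m,\Lambda)$ and some initial point of norm one, the gradient descent iterate after the last marked step has norm at least
$$\prod_{i=1}^k\frac{b_i}{c(a+s_i)}.$$

*Proof:* Set $\gamma:=(1-1/c)/5$, $Y:=2e^{1/\gamma^2}$, $a:=3Y/\gamma$, and $\omega:=m/\Lambda$.

*A planar function.* Let $\vartheta_0:=\arcsin\gamma$ and $\vartheta_1:=\arccos\gamma$. Let $\mathcal K$ be the convex hull of the origin and the arc $\{(\cos\vartheta,\sin\vartheta-\gamma):\vartheta_0\le\vartheta\le\vartheta_1\}$. Let $\Psi$ be a convex $1$-smooth function whose gradient at $z$ is the projection of $z-(0,\gamma)$ onto $\mathcal K$. Both components of $\nabla\Psi$ lie in $[0,1]$. Moreover:

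- (a) If $\|z\|\ge1$ and $z$ has polar angle $\vartheta\in[0,\vartheta_1]$, then $\nabla\Psi(z)=(\cos\vartheta',\sin\vartheta'-\gamma)$, where $\vartheta'=\max(\vartheta,\vartheta_0)$. Indeed, $\mathcal K$ lies in the upper half-plane and in the unit disc centered at $(0,-\gamma)$.
- (b) If $z_2\le0$, then $\partial_2\Psi(z)=0$, because $(v_1,0)\in\mathcal K$ whenever $v\in\mathcal K$.
- (c) If $z_1\le-a/3$ and $z_2=Y$, then $\nabla\Psi(z)=0$, because $0\le v_2\le v_1/\gamma$ on $\mathcal K$.

*The chain.* For scales $\beta_i>0$ to be chosen, let $\ell_1:=0$, $\ell_{i+1}:=\beta_iY$, and
$$\phi(x):=\frac\omega2\|x\|^2+\sum_{i=1}^k\beta_i^2\,\Psi\Big(\frac{x_i-\ell_i}{\beta_i}-\frac a3,\ Y-\frac{x_{i+1}}{\beta_i}\Big).$$
Each coordinate enters at most two terms of the sum, so $\Lambda\phi\in\mathcal G(m,\Lambda)$. We run gradient descent on $\phi$ with steps $h_t$ from $(1,0,\dots,0)$.

Stage $i$ consists of the steps counted in $s_i$, followed by $b_i$. Suppose that it begins with $x_i=\ell_i+D_i$, where $D_i\ge\ell_i$ and $D_i>0$, and with all later coordinates zero. By (b) and (c), while $x_i\ge\ell_i$ and $x_{i+1}\le\ell_{i+1}$, the coordinates beyond $i+1$ remain zero and the argument $z$ of the $i$th term obeys
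$$z^+=(1-h\omega)z-h\nabla\Psi(z)+h\omega\big(-\tfrac a3-\tfrac{\ell_i}{\beta_i},\ Y\big),\tag{15}$$
starting from $(D_i/\beta_i-a/3,\,Y)$.

Consider the points generated by (15) before the marked step is taken. For every $\beta_i$, they satisfy
$$z_1\ge(1-2\gamma)D_i/\beta_i-s_i-a/3,\qquad z_2\le Y.\tag{16}$$
Call $\beta_i$ admissible if all these points have $z_1>0$ and slope $q:=z_2/z_1\le\tan\vartheta_1$. We show by induction along the points that, in this case, $q$ is nondecreasing and $z_2\ge1$.

While $q\le\tan\vartheta_0$, property (a) shows that $z_2$ stays equal to $Y$ and $z_1$ decreases. Afterwards,
$$z^+=\varrho\,\frac z{\|z\|}+h\big(-\omega(\tfrac a3+\tfrac{\ell_i}{\beta_i}),\ \gamma+\omega Y\big),\qquad \varrho:=(1-h\omega)\|z\|-h .$$
Since $z_1^+>0$, we have $\varrho>0$. Thus $q^+-q\ge\gamma h/\varrho$ and
$$\frac{z_2^+}{z_2}\ge\frac{\varrho}{\|z\|}=\frac{1-h\omega}{1+h/\varrho}\ge(1-h\omega)\,e^{-(q^+-q)/\gamma}.$$
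Multiplying these bounds and using $\tan\vartheta_1\le1/\gamma$ gives $z_2\ge Y(1-\gamma)e^{-1/\gamma^2}\ge1$. In particular, for admissible $\beta_i$, (15) describes the actual iterates.

*Choice of the scale.* By (16), the inequalities $z_1>0$ and $z_2<z_1\tan\vartheta_1$ hold at all the points when $\beta_i$ is small. They fail when $\beta_i$ is large. Choose the smallest $\beta_i$ at which they fail. By continuity, $1\le z_2\le z_1\tan\vartheta_1$ at all the points, so this $\beta_i$ is admissible. The slope equals $\tan\vartheta_1$ at some point, and hence at the last one.

At that point $z_1\le Y$, so (16) gives $\beta_i\ge(1-2\gamma)D_i/(a+s_i)$. By (a), the marked step produces $x_{i+1}\ge(1-2\gamma)b_i\beta_i$. Since $Y\le\gamma b_i$,
$$D_{i+1}:=x_{i+1}-\ell_{i+1}\ge(1-3\gamma)b_i\beta_i\ge\ell_{i+1}.$$
The next stage thus starts as required, and $D_{i+1}/D_i\ge(1-5\gamma)b_i/(a+s_i)$. Since $D_1=1$ and $1-5\gamma=1/c$, the claim follows. ∎

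For $h\in[0,\infty)^n$, a set $I$ of marked indices leaves $|I|+1$ possibly empty gaps, with sums $s_i$. Define
$$\operatorname{cost}(I):=c^{|I|}\,\frac{\prod_i(a+s_i)}{\prod_{t\in I}h_t}\in(0,\infty],\qquad U(h):=\min_I\operatorname{cost}(I).$$

*Lemma 4:* For every $\nu\in(0,\theta)$ there is $c>1$ such that $U(h)\le a(n+1)^{1/\nu}$ for all $a>0$, $n$, and $h$. Every index in a minimizing set has $h_t\ge a/3$.

*Proof:* *A scalar inequality.* We first find $c>1$ such that, for $x,y\ge0$,
$$x+y+cxy\ge1\quad\Longrightarrow\quad x^\nu+y^\nu\ge1.\tag{17}$$
On the curve $y=(1-x)/(1+x)$, the function $\Xi(x):=x^\theta+y^\theta$ equals $1$ at $0$, $\sqrt2-1$, and $1$. The sign of $\Xi'$ is that of
$$(1-\theta)\log(y/x)+2\log(1+x)-\log2 .$$
The derivative of this expression is a quadratic divided by $x(1-x^2)$, so $\Xi'$ has at most three zeros in $(0,1)$. One is $\sqrt2-1$, and Rolle's theorem places one on each side of it. Since $\Xi$ increases near $0$ and decreases near $1$, we get $\Xi\ge1$.

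Consequently, $(1-x-y)/(xy)>1$ on the curve $x^\nu+y^\nu=1$, $x,y>0$. This ratio tends to infinity at both ends of the curve. Its minimum $c$ therefore exceeds $1$, and (17) follows.

*Marking one index.* If marking $t$ splits a gap into parts with sums $s$ and $s'$, the cost is multiplied by
$$\frac{c(a+s)(a+s')}{h_t(a+s+s'+h_t)}.$$
This exceeds $1$ when $h_t<a/3$, which proves the second claim. The factor is strictly increasing in $s$ and $s'$. Hence, for sets of finite cost,
$$\operatorname{cost}(I\cup I')\operatorname{cost}(I\cap I')\le\operatorname{cost}(I)\operatorname{cost}(I'),$$
with strict inequality when $I$ and $I'$ are disjoint and nonempty. Minimizing sets are thus closed under intersection, and two nonempty ones always intersect.

*Induction on $n$.* The case $n=0$ is trivial. For $n\ge1$, $U$ is continuous. It tends to zero at infinity, as one sees by marking the coordinates that diverge along a subsequence. Let $h$ maximize $U$.

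The empty set is minimizing at every maximizer. Otherwise, some index $t$ would belong to all minimizing sets, and slightly decreasing $h_t$ would raise $U$. Some nonempty set is also minimizing, since otherwise slightly increasing $h_1$ would raise $U$. Let $I_0$ be the smallest nonempty minimizing set.

If $I_0$ had two elements, we could perturb the corresponding entries so as to preserve their product and increase their sum. This would give a maximizer at which the empty set is not minimizing. Hence $I_0=\{t\}$.

Let $U_1$ and $U_2$ be the values of $U$ on the lists to the left and right of $t$. The cost of any set containing $t$ factorizes over these lists, so $U_1$ and $U_2$ are attained by empty sets. Thus
$$U(h)=U_1+U_2-a+h_t=cU_1U_2/h_t .$$
Applying (17) to $U_1/U(h)$ and $U_2/U(h)$ gives $U(h)^\nu\le U_1^\nu+U_2^\nu\le a^\nu(n+1)$. ∎

### E. Lower bound for every schedule

We use the following result of Jeong and Hong [16]. There is an absolute constant $c_*>0$ with this property: if $n$ predetermined gradient steps guarantee $\|x^n-\bar x\|^2\le\varepsilon\|x^0-\bar x\|^2$ for all $L$-smooth, $(L/\kappa')$-strongly convex functions and all initial points, where $\kappa'\ge2$ and $0<\varepsilon\le1/2$, then
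$$n\ge c_*(\kappa')^\theta\log(1/\varepsilon).\tag{18}$$

*Theorem 5:* Let $\kappa\ge2$, $\lambda_{\min}=m_fL_f$, and $m_f\le\mu\le L_f$. For each $\nu\in(0,\theta)$ there is $c_\nu>0$, depending only on $\nu$, such that every estimate (3), for every schedule, has
$$N\ge c_\nu\,\frac{\mu}{m_f}\,\chi^\nu .$$
For a constant schedule, $N\ge\mu\chi/(18m_f)$.

*Proof:* Write $m:=m_f$ and $L:=L_f$. We exhibit one problem on which only steps of size $O(1/\mu)$ make progress. We then show that stability on other problems limits the sum of these steps.

*Embedding gradient descent.* Let $2\Lambda:=\max(L-m,\ \lambda_{\max}/\mu-\mu)$. Considering separately $\lambda_{\max}/\mu\le2L$ and $\lambda_{\max}/\mu>2L$ shows that $2\Lambda\ge\mu\chi/6$. We claim that gradient descent on $\mathcal G(m,\Lambda)$ inherits (3).

If $2\Lambda=L-m$, take $g=0$, $T=\sqrt{\lambda_{\min}}\,I$, and $y=0$. Otherwise, let $t:=(\lambda_{\max}-\mu^2)^{1/2}$ and take
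$$f(x_1,x_2)=\tfrac m2\|x_1\|^2+\tfrac\mu2\|x_2\|^2,\qquad T=[\,tI\ \ \mu I\,],\qquad M_{\mu g}(v)=\psi(v/t).$$
The last function is convex and $(1/\mu)$-smooth, so such a $g$ exists. Start from $x_2=y=0$. Then (2) preserves $x_2+y=0$, and
$$x_1^{k+1}=x_1^k-\alpha_k\big(mx_1^k+\nabla\psi(x_1^k)\big).$$
This proves the claim.

For a constant schedule, the quadratics with curvatures $m$ and $m+2\Lambda$ give $r\ge\Lambda/(\Lambda+m)$. Hence $\log(1/r)\le m/\Lambda\le12m/(\mu\chi)$, which proves the last assertion.

Take $c$ from Lemma 4, and then $\gamma$ and $a$ from Lemma 3. Applying (18) with $\varepsilon=C^2r^{2n}$ and letting $n\to\infty$ gives $1/\log(1/r)\ge2c_*(\chi/6)^\theta$. This proves the theorem unless
$$\log(2C)\le\frac{\gamma\mu}{312\,m}.\tag{19}$$
We assume (19) from now on. In particular, $\mu\ge36m$.

*A problem on which long steps do not help.* Take $f(x)=\frac12(mx_1^2+Lx_2^2)$, and let $g$ be the indicator of $\{0\}$. Since $m\le\mu\le L$, we can choose $T=[\,t_1\ \ t_2\,]$ with
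$$t_1^2+t_2^2=mL,\qquad Lt_1^2+mt_2^2=mL\mu .$$
Then (2) reads $w^{k+1}=(I-\alpha_k\mathcal A)w^k$, where $\mathcal A$ has characteristic polynomial
$$\zeta(\zeta-m)(\zeta-L)-\frac{mL}\mu(\zeta-\mu)^2=(\zeta-\zeta_3)(\zeta^2-\xi_1\zeta+\xi_0).$$
The left side is nonpositive at $\zeta=L$, so we may take $\zeta_3\ge L$. Comparing coefficients gives
$$\xi_0\zeta_3=mL\mu,\qquad \xi_1\zeta_3+\xi_0=3mL,\qquad \xi_1+\zeta_3\le3L .$$
It follows that $0<\xi_1\le3\xi_0/\mu\le3m$ and $\xi_0\ge m\mu/3$.

Two eigenvalues of $I-\alpha\mathcal A$ have product $1-\xi_1\alpha+\xi_0\alpha^2$. With $B:=6/\mu$,
$$1-\xi_1\alpha+\xi_0\alpha^2\ge\begin{cases}1-3m\alpha\ge e^{-6m\alpha},&\alpha\le B,\\ 1+m\alpha\ge e^{\min(m\alpha,1)/2},&\alpha>B.\end{cases}$$
Take $n$ so large that $C^2r^n\le1$. By (3), the product of these quantities over the first $n$ steps is at most $C^2r^{2n}\le r^n$. Let $\tau$ be the sum of those among the first $n$ steps that do not exceed $B$. Taking logarithms yields
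$$n\log(1/r)\le6m\tau,\qquad \sum_{k<n}\min(m\alpha_k,1)\le13m\tau.\tag{20}$$

*Bounding $\tau$.* Cut the first $n$ steps into consecutive windows, closing a window as soon as its sum exceeds $\gamma/m$. By (20), there are at most $1+13m\tau/\gamma$ windows.

Consider a window with $n'$ steps and remove its last step, so that Lemma 3 applies. Fix $b\ge a/(3\Lambda)$, and suppose that $k\ge1$ of the remaining steps exceed $b$. Mark these steps. In each of the $k$ gaps preceding them, also mark a minimizing set from Lemma 4. If these gaps have $n_i-1$ steps, then $\sum n_i\le n'$. The two lemmas, (3), and the arithmetic-geometric mean inequality give
$$C\ge\prod_{i=1}^k\frac{\Lambda b}{c\,a\,n_i^{1/\nu}}\ge\Big(\frac{\Lambda b}{ca}\Big(\frac k{n'}\Big)^{1/\nu}\Big)^k .$$
Hence either $k\le\log C$ or $k\le n'(eca/(\Lambda b))^\nu$. The latter bound is trivial for $b<a/(3\Lambda)$. Thus, for every $b>0$, the number of steps larger than $b$ in the full window is at most
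$$2\log(2C)+n'\big(eca/(\Lambda b)\big)^\nu .$$
Sum over the windows, integrate over $b\in(0,B)$, and use $\Lambda B\ge\chi/2$. This gives
$$\tau\le2B\log(2C)\Big(1+\frac{13m\tau}\gamma\Big)+c'nB\chi^{-\nu},$$
where $c'$ depends only on $\nu$. By (19), the coefficient of $\tau$ on the right is at most $1/2$. Substituting the resulting bound on $\tau$ into (20) and letting $n\to\infty$ gives
$$\log(1/r)\le72\,c'\,\frac m\mu\,\chi^{-\nu}.$$
Since $\log(2C)\ge\log2$, the theorem follows. ∎

## IV. Choice of the augmented Lagrangian parameter

In the setting of Theorem 5, we have $\sigma=m_f$. The infimum $N^\star(\mu)$ of the halving time, over all schedules and all estimates (3), therefore satisfies
$$c_\nu\,\frac\mu{m_f}\,\chi^\nu\ \le\ N^\star(\mu)\ \le\ c_0^2\,\frac\mu{m_f}\,\chi^\theta\log^{3-\theta}(2\chi)\qquad\text{for every }\nu\in(0,\theta).\tag{21}$$
Scheduling thus reduces the factor $\chi$ of the constant-step complexity but leaves the factor $\mu/m_f$ intact.

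*Corollary 6:* Let $\kappa\ge2$ and $\lambda_{\min}=m_fL_f$. Put $\kappa_+:=\max(\kappa,\kappa_T)$ and $\kappa_-:=\min(\kappa,\kappa_T)$.

(i) For $\mu=m_f\kappa_-$, the schedule of Section III-A has
$$N=O\big(\kappa_+^{\theta}\,\kappa_-^{1-\theta}\,\log^{3-\theta}(4\kappa_+/\kappa_-)\big).$$

(ii) For every $\mu\in[m_f,L_f]$ and $\nu\in[1/2,\theta)$, every schedule has $N\ge c_\nu\kappa_+^\nu\kappa_-^{1-\nu}$. Every constant schedule has $N\ge(\kappa+\kappa_T)/18$.

(iii) For $\mu=L_f-m_f$, every schedule has $N=\Omega(\kappa)$.

*Proof:* Write $\mu=tm_f$ with $1\le t\le\kappa$, so that $\chi=\kappa/t+\kappa\kappa_T/t^2$. At $t=\kappa_-$ we have $\chi\le2\kappa_+/\kappa_-$, and (i) follows from Theorem 2.

If $t\le\kappa_-$, then $t\chi^\nu\ge t^{1-2\nu}(\kappa\kappa_T)^\nu\ge\kappa_+^\nu\kappa_-^{1-\nu}$. If $t>\kappa_-$, then $\kappa_+=\kappa$ and $t\chi^\nu\ge t^{1-\nu}\kappa^\nu\ge\kappa_+^\nu\kappa_-^{1-\nu}$. Also, $t\chi\ge\kappa+\kappa_T$. Theorem 5 now gives (ii). It also gives (iii), where $t=\kappa-1\ge\kappa/2$ and $\chi\ge1$. ∎

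For example, when $\kappa_T=\sqrt\kappa$, the optimal halving time over $\mu\in[m_f,L_f]$ is $\kappa^{0.893\ldots+o(1)}$. This lies strictly between the order $\kappa$ required by constant steps and the order $\kappa^{3/4}$ that momentum attains for affine constraints [7].

*Remark 2:* The lower bounds concern uniform estimates (3) and predetermined positive steps. They do not cover adaptive, random, or negative steps, other scalings of $T$, or values of $\mu$ outside $[m_f,L_f]$. We do not know whether a logarithmic factor in (21) is necessary.

## References

[1] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, 2019.

[2] D. Ding, B. Hu, N. K. Dhingra, and M. R. Jovanović, "An exponentially convergent primal-dual algorithm for nonsmooth composite minimization," in *IEEE Conference on Decision and Control*, 2018.

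[3] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[4] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," arXiv:1904.01196, 2019.

[5] B. Van Scoy, J. W. Simpson-Porco, and L. Lessard, "Automated Lyapunov analysis of primal-dual optimization algorithms: An interpolation approach," arXiv:2309.11365, 2023.

[6] A. Salim, L. Condat, K. Mishchenko, and P. Richtárik, "Dualize, split, randomize: Toward fast nonsmooth optimization algorithms," *J. Optim. Theory Appl.*, vol. 195, 2022.

[7] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," in *AISTATS*, 2022.

[8] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule," arXiv:2309.07879, 2023.

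[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.

[10] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

[11] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," arXiv:2410.12395, 2024.

[12] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[13] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

[14] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152, 2026.

[15] K. Liu and Y. Ye, "Silver rate is (almost) optimal for gradient descent: The strongly convex case," arXiv:2609.26873, 2026.

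[16] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100, 2026.

[17] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," arXiv:2412.05497, 2024.

[18] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[19] M. Benzi and V. Simoncini, "On the eigenvalues of a class of saddle point matrices," *Numer. Math.*, vol. 103, pp. 173–196, 2006.
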